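# Skip Paths Determine the Convergence Rate of DARTS Cells at Polynomial Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Xiong, Socher and Hoi explained the preference of DARTS for skip connections through a convergence bound for gradient descent on a cell with $h$ nodes. That bound is one-sided, and both its width requirement and its iteration count are exponential in $h$. We improve it for the same model, initialization and algorithm. First, we replace its architecture factor by a sum $\Pi$ of squared skip-path weights, which is never smaller and is exponentially larger at uniform architecture weights. Next, for saturating activations such as sigmoid and tanh, and skip weights bounded away from zero, we remove the exponential dependence on depth. Width polylogarithmic in $h$ suffices for linear convergence. At width $\tilde O(h^6)$, a step of size $\eta$ reduces the loss by a fraction $\Theta(\eta\Pi)$, and $O(\log(1/\varepsilon))$ iterations reduce it by a factor $\varepsilon$. The constants in these two statements depend on the data but not on $h$. Finally, a polynomially small readout initialization gives polylogarithmic width for every architecture, without saturation.

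## 1 Introduction

Differentiable architecture search (DARTS) [2] places a weighted mixture of operations on each edge of a directed acyclic graph, called a cell. It learns the mixture weights together with the network parameters. The search often ends with many skip connections [3].

Zhou et al. [1] attributed this to an advantage in optimization. Their main theorem states that, for fixed architecture weights $\alpha$, each gradient step multiplies the training loss by at most $1-\eta\lambda/4$. Here $\lambda$ is proportional to an explicit factor $\Lambda(\alpha)$.

This leaves two questions open. First, an upper bound on the loss cannot show that one architecture trains faster than another, and $\Lambda$ even vanishes for the cell made entirely of skip connections. What is the true dependence on $\alpha$? Second, the theorem needs width $e^{\Omega(h)}$ and step size $e^{-\Omega(h)}/\sqrt m$, where $m$ is the number of channels. Can these unnormalized cells be trained with polynomial resources?

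**Contributions.** Our first result identifies the architecture factor. Let $\pi_l$ be the total weight of the skip-only paths from node $0$ to node $l$, and let $\Pi=\sum_l\pi_l^2$. Theorem 1 proves linear convergence with $\Pi$ in place of $\Lambda$ for every architecture, at a step size that does not shrink with $m$.

Our main result, Theorem 2, answers both questions for saturating activations and skip weights bounded below. The table compares the guarantees for sigmoid or tanh, fixed data, and weight $1/3$ on every operation.

| | Width | Architecture factor | Iterations to halve the loss | Two-sided |
|---|---|---|---|---|
| [1, Theorem 1] | $e^{\Theta(h)}$ | below $1/8$ | $\sqrt m\,e^{\Theta(h)}$ | no |
| Theorem 2(1) | $\mathrm{polylog}(h)$ | $\Theta((16/9)^h)$ | $e^{O(h)}$ | no |
| Theorem 2(2) | $\tilde O(h^6)$ | $\Theta((16/9)^h)$ | $O(1)$ | yes |

Theorem 3 gives polylogarithmic width for the remaining activations and architectures, provided the readout starts with a smaller variance.

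## 2 Related Work

The closest successor of [1] is Chen et al. [4]. Their convergence theorem for graph architectures requires a width containing $2^{O(h)}$ and a power of the number of paths. Their path formula bounds the least kernel eigenvalue from above. Zhu et al. [5] bound the least tangent-kernel eigenvalue from both sides for chains with optional skip connections. For sigmoid and tanh, their two bounds differ exponentially in depth. Other work derives path-based learning rates from a scaling heuristic [6], separates shortcut layouts in linear networks [7], or treats general architectures with an iterate-dependent rate [8].

Width polynomial in depth is known for ReLU networks with variance-preserving initialization [10] and for residual networks whose branches are scaled down with depth [9, 10]. Such scaling can also remove the dependence on depth [11]. These results keep the signal at constant size, whereas in a DARTS cell it grows exponentially. We know of no earlier polynomial-width guarantee, or two-sided rate uniform in depth, for these cells.

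Our proofs use several existing ideas:

- Yang and Schoenholz [12] showed in a mean-field analysis at initialization that saturation slows gradient growth in tanh residual networks.
- The expansion into paths follows Veit et al. [16].
- Counting units near a threshold and bounding sparse Gaussian submatrices come from Allen-Zhu et al. [10].
- We use the readout Gram matrix as in Nguyen [13], entrywise bounds on backpropagated vectors as in Liu et al. [14], and a trajectory-length argument as in Oymak and Soltanolkotabi [15].
- The benefit of connecting hidden units directly to the output was studied in [17].

## 3 Theoretical Analysis for DARTS

We describe the model of [1] and then state the convergence results.

### 3.1 Formulation of DARTS

An input $X$ is a matrix with $p$ columns, one per position. For an odd kernel size $k_c$, the $q$-th column of $\Phi(X)$ is the patch obtained by stacking the $k_c$ columns of $X$ centered at $q$, with zero padding. Put $\tau=m^{-1/2}$, as in the proofs of [1]. The cell has $h\ge2$ nodes in $\mathbb R^{m\times p}$:
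$$
X^{(0)}=\tau\sigma(W_0\Phi(X)),\qquad
X^{(t)}=\sum_{s<t}\Big(a_{st}X^{(s)}+b_{st}\,\tau\sigma\big(W_{st}\Phi(X^{(s)})\big)\Big).
$$
The architecture $\alpha$ consists of the skip weights $a_{st}\ge0$ and the convolution weights $b_{st}\ge0$. They satisfy $a_{st}+b_{st}\le1$, and the remaining weight belongs to the zero operation. In DARTS these three weights are a softmax of three logits.

The prediction and the loss on samples $(X_i,y_i)_{i=1}^n$ are
$$
u_i=\sum_{l=0}^{h-1}\langle U_l,X_i^{(l)}\rangle,\qquad F(\theta)=\frac1{2n}\sum_{i=1}^n(u_i-y_i)^2 .
$$
With $\alpha$ fixed, all parameters $\theta=(W,U)$ are trained by $\theta_{k+1}=\theta_k-\eta\nabla F(\theta_k)$. We write $F_k=F(\theta_k)$.

### 3.2 Analysis Results for DARTS

For a standard Gaussian vector $w$, define
$$
K^q_{ii'}=\operatorname{Cov}\big(\sigma(w^\top\Phi(X_i)_{:q}),\,\sigma(w^\top\Phi(X_{i'})_{:q})\big),\qquad
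\lambda_0=\lambda_{\min}\Big(\sum_{q=1}^pK^q\Big).
$$
The number $\lambda_0$ does not depend on $h$ or $\alpha$.

**Assumption 1.** Both $\sigma$ and $\sigma'$ are Lipschitz, and $\sigma$ is not a polynomial.

**Assumption 2.** The entries of $\theta_0$ are independent $\mathcal N(0,1)$ variables.

**Assumption 3.** The data satisfy $\|X_i\|_F=1$, $|y_i|\le1$ and $\lambda_0>0$.

We have $\lambda_0>0$ whenever the patches at some position are nonzero and pairwise non-parallel (Appendix E.4). The rate in [1] contains the least eigenvalue of the column Gram matrices of $[X_i,X_j]$, $i\ne j$. If that factor is positive, then so is $\lambda_0$.

Let $P_{tl}$ be the sum, over paths $t=t_0<\dots<t_j=l$, of $a_{t_0t_1}\cdots a_{t_{j-1}t_j}$. Thus $P_{ll}=1$, and $P_{tl}=0$ for $t>l$. For $\delta\in(0,1/2)$, set
$$
\pi_l=P_{0l},\qquad \Pi=\sum_{l=0}^{h-1}\pi_l^2,\qquad \lambda=\frac{\lambda_0\Pi}{n},
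$$
$$
\kappa=\frac n{\min(1,\lambda_0)},\qquad \iota=\log\frac{mnh}\delta,\qquad L=\log\frac2\delta .
$$
Constants $C,c>0$ depend only on $\sigma,k_c,p$, and on $a_0$ when Assumption 4 below is in force.

**Theorem 1.** *Under Assumptions 1–3, let $m\ge C^h\kappa^2\iota$ and $\eta\le C^{-h}/\sqrt L$. With probability at least $1-\delta$,*
$$
F_{k+1}\le(1-\eta\lambda/4)F_k\qquad(k\ge0).\tag{1}
$$
*If all $b_{st}=0$, then also $F_{k+1}\ge(1-C\eta\Pi)F_k$.*

The proof is in Appendix C.1. The architecture factor of [1] is
$$
\Lambda=\sum_{s=0}^{h-2}b_{s,h-1}^2\prod_{t<s}a_{ts}^2 .
$$
Since $\prod_{t<s}a_{ts}\le\pi_s$, we always have $\Lambda\le\min(\Pi,h-1)$. If every skip weight equals $a>0$, then $\pi_l=a(1+a)^{l-1}$ for $l\ge1$, so $\Pi$ has order $(1+a)^{2h}$. The last sentence of Theorem 1 shows that $\Pi$ is the best possible function of the skip weights, up to a factor depending on the data.

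Theorem 1 does not improve the width in [1]. For that we use one more assumption.

**Assumption 4.** There are constants $\mu$ and $a_0\in(0,1]$ such that $|\sigma'(x)|\le\mu/(1+x^2)$, every $a_{st}\ge a_0$, and every input patch has norm at least $a_0$.

The first condition holds for sigmoid, tanh, erf and arctan. The second holds whenever the DARTS logits are bounded. The convolution weights need not be small.

**Theorem 2.** *Under Assumptions 1–4, there is a constant $C$ such that each of the following holds with probability at least $1-\delta$.*

*(1) If $m\ge C\kappa^2\iota^{14}$ and $\eta\le C^{-h}/\sqrt L$, then inequality (1) holds.*

*(2) If $m\ge Ch^6\kappa^4\iota^{29}$ and $\eta\le1/(2C\Pi)$, then*
$$
(1-C\eta\Pi)\,F_k\ \le\ F_{k+1}\ \le\ \Big(1-\frac{\lambda_0}{4n}\,\eta\Pi\Big)F_k\qquad(k\ge0).\tag{2}
$$

The proof is in Appendix C.2. Skip connections make node $s$ have size $\pi_s$, which grows geometrically. A convolution leaving a late node is therefore saturated on all but a few channels. Its derivative can still have operator norm of order one, so multiplying layerwise norms loses a factor $e^{\Theta(h)}$. However, two successive convolutions interact mainly through a small submatrix of a Gaussian matrix. This gain controls the sum over all paths, and it persists throughout training.

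**Corollary 1.** *Assume the setting of Theorem 2(2).*

*(1) With $\eta=1/(2C\Pi)$, we have $F_k\le\varepsilon F_0$ for all $k\ge8C\kappa\log(1/\varepsilon)$, with probability at least $1-\delta$.*

*(2) Let two architectures satisfy Assumption 4 and $\Pi(\alpha)>4C\kappa\,\Pi(\alpha')$. Train both with the same $\eta\le1/(2C\Pi(\alpha))$. With probability at least $1-2\delta$, the ratio $F_{k+1}/F_k$ is strictly smaller for $\alpha$ at every iteration.*

Both parts follow from (2) and $\lambda_0/n\ge1/\kappa$. The second part orders actual training curves. For example, raising a common skip weight by any fixed amount accelerates every step once $h$ is large, whatever the convolution weights are.

The first part shows that, up to a factor $O(\kappa)$, this advantage is a rescaling of the step size. The scale $1/\Pi$ is itself optimal up to that factor. At the limit of the iterates, the Hessian of $F$ has an eigenvalue at least $\lambda/4$ by (7) below, so that point is linearly unstable for $\eta>8/\lambda$.

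## 4 Small Readout Initialization for Arbitrary Cells

Assumption 4 excludes softplus and cells with missing skip connections. Changing one variance removes the exponential width in these cases too.

**Theorem 3.** *Suppose Assumptions 1 and 3 hold. Initialize $W$ as in Assumption 2, and give $U$ independent $\mathcal N(0,\nu^2)$ entries with $\nu^2\le1/(C\kappa h^3\iota)$. For any architecture, if $m\ge C\kappa^2\iota$ and $\eta\le C^{-h}/\sqrt L$, then with probability at least $1-\delta$,*
$$
F_{k+1}\le\Big(1-\frac{\eta\lambda_0}{4n}\Big)F_k\qquad(k\ge0).
$$

The proof is in Appendix D. The initial loss may still be exponential in $h$. Linearity in $U$ makes the length of the trajectory depend only on its logarithm.

## 5 Conclusion

For saturating DARTS cells with skip weights bounded below, $\Pi$ determines the rate of gradient descent up to factors independent of depth, and polynomial width suffices. We have not optimized the exponents. Polynomial width for all activations and architectures under unit-variance initialization remains open. Like the theorem of [1], our results concern training at fixed architecture weights.

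## A Structure of the Appendix

Appendix B fixes notation and states three auxiliary lemmas. Appendices C and D prove the theorems, and Appendix E proves the auxiliary lemmas. Constants may change from line to line. The constant in the hypotheses of each theorem is chosen last.

## B Notation and Preliminaries

### B.1 Notations

The norm $\|\cdot\|$ is Euclidean or Frobenius for parameters and features, and is the operator norm for linear maps. The largest absolute entry is $\|\cdot\|_\infty$. Let $r=u-y$, let $J$ be the Jacobian of $(u_1,\dots,u_n)$, and let $\mathcal B(R)$ be the closed ball of radius $R$ about $\theta_0$. Write $\Delta f=f(\theta)-f(\theta_0)$. We omit the sample index in statements that hold for each sample.

We treat the first convolution as a *stem edge* $(-1,0)$, with $X^{(-1)}=X$, convolution weight $1$, and $\pi_{-1}=1$. The other edges are *cell edges*. For an edge $e=(s_e,t_e)$, put
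$$
Z_e=W_e\Phi(X^{(s_e)}),\qquad Y_e=\tau\sigma(Z_e),\qquad M_e=\tau W_e\Phi(\cdot).
$$
Let $D_e$ be entrywise multiplication by $\sigma'(Z_e)$. Note that $\|\Phi\|\le\sqrt{k_c}$. Expanding the skip connections gives
$$
X^{(l)}=\pi_lX^{(0)}+\sum_{e\text{ cell}}b_eP_{t_el}Y_e,\qquad \pi_tP_{tl}\le\pi_l,\qquad P_{tl}\le2^h.\tag{3}
$$
The middle inequality holds because $\pi_tP_{tl}$ counts only the paths through $t$. The backpropagated vectors $G_s=\partial u/\partial X^{(s)}$ satisfy
$$
\begin{gathered}
G_s=U_s+\sum_{e:\,s_e=s}(a_eI+b_eM_e^*D_e)G_{t_e},\\
\nabla_{W_e}u=\tau b_e(D_eG_{t_e})\Phi(X^{(s_e)})^\top,\qquad \nabla_{U_l}u=X^{(l)}.
\end{gathered}\tag{4}
$$
We say that *descent holds at $\theta$* if
$$
F(\theta-\eta\nabla F(\theta))\le F(\theta)-\tfrac\eta2\|\nabla F(\theta)\|^2.\tag{5}
$$

We use four standard facts [18, 19].

- A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $z$ with probability at most $2e^{-z^2/2}$.
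- A $d\times d'$ standard Gaussian matrix has operator norm above $\sqrt d+\sqrt{d'}+z$ with probability at most $2e^{-z^2/2}$.
- (Bernstein.) For $z\le m$, an average of $m$ independent variables of sub-exponential norm $O(1)$ deviates from its mean by more than $C\sqrt{z/m}$ with probability at most $2e^{-z}$.
- (DKW.) The empirical distribution function of $m$ i.i.d. variables has uniform error above $z$ with probability at most $2e^{-2mz^2}$.

### B.2 Auxiliary Lemmas

**Lemma 1.** *Suppose $\|J^\top v\|\ge\gamma\|v\|$ for all $v$ throughout $\mathcal B(R)$. Suppose descent holds at every $\theta\in\mathcal B(R/2)$ with $F(\theta)\le F_0$. If $\theta_0,\dots,\theta_k\in\mathcal B(R/2)$, then*
$$
F_{k+1}\le(1-\eta\gamma^2/n)F_k,\qquad \|\theta_{k+1}-\theta_k\|\le2(\|r_k\|-\|r_{k+1}\|)/\gamma.\tag{6}
$$
*If $R\ge4\|r_0\|/\gamma$, all iterates lie in $\mathcal B(R/2)$.*

Let $\tilde X_i$ be $X_i^{(0)}(\theta_0)$ with the mean of each column subtracted. Let $Q$ be the orthogonal projection on $\mathbb R^{m\times p}$ that projects column $q$ onto the span of $\tilde X_{1,:q},\dots,\tilde X_{n,:q}$. Then $QX_i^{(0)}(\theta_0)=\tilde X_i$.

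**Lemma 2.** *Under Assumptions 1–3, if $m\ge C\kappa^2\iota$, the following hold at $\theta_0$ with probability at least $1-\delta/2$.*

*(a) The quantities $\|M_e\|$ for cell edges, $\tau\|U_l\|$, $\tau\|\sum_l\pi_lU_l\|/\sqrt\Pi$ and $\|X_i^{(0)}\|$ are at most $C$.*

*(b) $\sum_iu_i^2\le CL\sum_{i,l}\|X_i^{(l)}\|^2$.*

*(c) $|\langle\tilde X_{i,:q},\tilde X_{i',:q}\rangle-K^q_{ii'}|\le C\sqrt{\iota/m}$, and $\|\sum_iv_i\tilde X_i\|\ge\frac34\sqrt{\lambda_0}\|v\|$ for all $v$.*

*(d) $\|QY_e\|\le C\tau\sqrt{n\iota}\,\|X^{(s_e)}\|$ for every cell edge and sample.*

Part (c) gives a lower bound on the Jacobian. Suppose that at some $\theta$ we have $\|QX_i^{(l)}-\pi_l\tilde X_i\|\le\xi_l$ for all $i,l$, where $\sum_l\xi_l^2\le\Pi/(16\kappa)$. Keeping only the readout gradients,
$$
\|J^\top v\|\ge\Big(\sum_l\Big\|Q\sum_iv_iX_i^{(l)}\Big\|^2\Big)^{1/2}
\ge\Big(\tfrac34\sqrt{\lambda_0\Pi}-\tfrac14\sqrt{n\Pi/\kappa}\Big)\|v\|
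\ge\tfrac12\sqrt{\lambda_0\Pi}\,\|v\|.\tag{7}
$$

**Lemma 3.** *On the event of Lemma 2, the following hold on $\mathcal B(\sqrt m)$: $\|M_e\|\le C$ for cell edges, $\|X^{(l)}\|\le C^h$, and $X^{(l)}$ is $\tau C^h$-Lipschitz in $\theta$. Also $F_0\le C^hL$. If $\eta\le C^{-h}/\sqrt L$, descent holds at every $\theta\in\mathcal B(\sqrt m/2)$ with $F(\theta)\le F_0$.*

## C Proofs of Results in Sec. 3

We work on the event of Lemma 2 and set $\gamma=\frac12\sqrt{\lambda_0\Pi}$, so that $\gamma^2/n=\lambda/4$.

### C.1 Proof of Theorem 1

Since $\Pi\ge1$, Lemma 3 allows us to take $R=C^h\sqrt{\kappa\iota}\ge4\|r_0\|/\gamma$. The width condition gives $R\le\sqrt m$. By (3), Lemma 2(d) and Lemma 3, throughout $\mathcal B(R)$,
$$
\|QX_i^{(l)}-\pi_l\tilde X_i\|\le C^h\tau(\sqrt{n\iota}+R)\le C^h\sqrt{\kappa\iota/m}.
$$
The width condition therefore implies (7). Lemmas 1 and 3 give (1).

If all cell edges have $b_e=0$, then $X^{(l)}=\pi_lX^{(0)}$ and $G_0=\sum_l\pi_lU_l$. Lemma 2(a) and $\|\Delta G_0\|\le R\sqrt\Pi$ give $\|\nabla u_i\|\le C\sqrt\Pi$ on $\mathcal B(R)$. Hence $\|r_{k+1}-r_k\|\le C\eta\Pi\|r_k\|$, which proves the lower bound. ∎

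### C.2 Proof of Theorem 2

Steps 1–3 control the features and prove part (1). Steps 4 and 5 control the full Jacobian and prove part (2).

**Step 1. Geometric growth and truncation.** Since $\pi_t\ge a_0\sum_{0\le s<t}\pi_s$, the partial sums of $(\pi_t)$ grow by a factor at least $1+a_0$ per node. Thus $\pi_t\ge a_0(1+a_0)^{t-s-1}\pi_s$ for $0\le s<t$. With $\omega_e=\pi_{s_e}/\pi_{t_e}$, we obtain
$$
\pi_s\ge c(1+a_0)^s,\qquad \sum_{e:\,s_e=s}\omega_e\le C,\qquad \sum_{e:\,s_e=s}\frac1{\pi_{t_e}}\le\frac C{\pi_s}.\tag{8}
$$
The activation is bounded, so $\|Y_e\|\le C$ for every $\theta$. By (3) and (8), $\|X^{(l)}\|\le C\pi_l$ for every $\theta$. Lemma 2(b) now gives $\|r_0\|\le C\sqrt{n\Pi\iota}$.

Fix $R=C\sqrt{\kappa\iota}\ge4\|r_0\|/\gamma$, and define
$$
T=\Big\lceil\frac{\log m}{\log(1+a_0)}\Big\rceil\le C\iota,\qquad
\vartheta=\Big(\frac{\kappa\iota^5}m\Big)^{1/3},\qquad
\xi=\frac{\vartheta^{3/2}}{\sqrt\iota}=\iota^2\sqrt{\frac\kappa m}.
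$$
Either width condition gives
$$
m^{-1/3}\le\vartheta\le\iota^{-3},\qquad T^{3/2}\tau R+T\tau\sqrt{n\iota}+1/m\le C\xi,\qquad \xi\le\vartheta,\qquad R\le\sqrt m.\tag{9}
$$
By increasing the constant in the width condition, we may also take $\iota$ as large, and $\xi\sqrt\kappa$ as small, as any prescribed constant.

Call $e$ a *head edge* if $s_e<T$, and a *tail edge* otherwise. A bar denotes the network obtained by setting $b_e=0$ on tail edges. The matrices $Z_e$ on head edges are the same in both networks. By (3) and (8), for every $\theta$,
$$
\|X^{(l)}-\bar X^{(l)}\|\le C\pi_l\sum_{s\ge T}\pi_s^{-1}\le C\pi_l/m.\tag{10}
$$
Applying Lemma 2(d) to the head cell edges gives
$$
\|QX_i^{(l)}(\theta_0)-\pi_l\tilde X_i\|\le C\pi_l\big(T\tau\sqrt{n\iota}+1/m\big)\le C\xi\pi_l.\tag{11}
$$

**Step 2. Few channels are unsaturated.** Put $V_t=\pi_t\Pi^{-1/2}\sum_lP_{tl}U_l$. By (3), its initial entries are independent centered Gaussians of a common variance at most $1$, and $\|\Delta V_t\|\le R$ on $\mathcal B(R)$. For $S\subseteq\{1,\dots,m\}$, let $1_S$ be the map that keeps only the rows in $S$.

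**Lemma 4.** *Outside a further event of probability $\delta/4$, the following hold at $\theta_0$ for all cell edges $e$, nodes $t$ and samples.*

*(a) For every $x\ge\vartheta$, at most $Cmx$ entries of $Z_e$ have modulus at most $x\pi_{s_e}$.*

*(b) For $1\le d\le m$ and $|S|,|S'|\le d$, both $\|1_SM_e1_{S'}\|$ and $\tau\|1_SV_t\|$ are at most $C\tau\sqrt{d\log(3m/d)+\iota}$.*

*Proof.* Input patches have norms in $[a_0,1]$. Since $\sigma$ is Lipschitz and nonconstant, continuity and compactness give $K^q_{ii}\ge c$. The map $Q$ acts column by column, so Lemma 2(c) and (11) yield
$$
\|\Phi(X_i^{(s)})_{:q}\|\ge\|(QX_i^{(s)})_{:q}\|\ge c\pi_s .
$$
Given $X_i^{(s_e)}$, column $q$ of $Z_e$ has i.i.d. centered Gaussian entries of standard deviation $\|\Phi(X_i^{(s_e)})_{:q}\|$. Apply DKW conditionally and take a union bound over $e,i,q$. The count in (a) is then at most $Cm(x+\sqrt{\iota/m})\le Cmx$.

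For (b), it suffices to consider sets of size exactly $d$. There are at most $(3m/d)^{2d}$ pairs of them. The relevant Gaussian submatrices have sizes $d\times k_cd$ and $d\times p$. Apply the matrix norm bound with $z^2=C(d\log(3m/d)+\iota)$, and sum over the sets, $d$, $e$ and $t$. ∎

Call $\theta\in\mathcal B(R)$ *close on $e$* if $\tau\|\Delta Z_e\|\le\vartheta^{3/2}\pi_{s_e}$. Write $e\prec f$ if $t_e\le s_f$, and put $A_e=|D_e|^{1/2}$. Define
$$
x_{-1}=1,\qquad x_s=\max\{\vartheta,(1+a_0)^{-s/2}\}\ \ (s\ge0),\qquad \epsilon_s=\sqrt{x_s\log(3/x_s)}.
$$
Both sequences are nonincreasing, and $x_s=\vartheta$ for $s\ge T$. By (9),
$$
\sum_{s<T}\epsilon_s\le C+CT\sqrt{\vartheta\iota}\le C,\qquad \sum_{T\le s<h}\epsilon_s\le Ch\sqrt{\vartheta\iota}.\tag{12}
$$

**Lemma 5.** *If $\theta$ is close on $e$, then*
$$
\tau\|A_eV_{t_e}\|\le C\epsilon_{s_e},\qquad \tau\|\Delta\sigma'(Z_e)\|\le C\sqrt\vartheta .
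$$
*If it is also close on $f\succ e$, then $\|A_fM_fA_e\|\le C\epsilon_{s_e}$.*

*Proof.* For the stem, the bounds follow from $\epsilon_{-1}\ge1$, $\tau\|V_0\|\le C$, $\|M_f\|\le C$ and the Lipschitz property of $\sigma'$. So let $s=s_e\ge0$.

An entry of $Z_e(\theta)$ of modulus at most $x\pi_s$ either had initial modulus at most $2x\pi_s$, or has moved by at least $x\pi_s$. For $x\ge\vartheta$, the number of such entries is therefore at most
$$
Cmx+m\vartheta^3/x^2\le Cmx.\tag{13}
$$
Let $S_e$ be the set of rows containing an entry of modulus at most $x_s\pi_s$. Then $|S_e|\le Cmx_s$. Assumption 4 and $x_s^2\pi_s\ge c$ give
$$
\|A_e-A_e1_{S_e}\|\le C/(x_s\pi_s)\le Cx_s\le C\epsilon_s .
$$
The same bounds hold for $f$, since $x_{s_f}\le x_s$.

Lemma 4(b), with $d=\min(m,\lceil Cmx_s\rceil)$, bounds $\|1_{S_f}M_f(\theta_0)1_{S_e}\|$ and $\tau\|1_{S_e}V_{t_e}(\theta_0)\|$ by $C\epsilon_s$. Replacing $\theta_0$ by $\theta$ adds at most $C\tau R\le C\vartheta$. This proves the two bounds involving $A_e$.

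If $\pi_s\le1/\vartheta$, closeness gives $\tau\|\Delta\sigma'(Z_e)\|\le C\vartheta^{3/2}\pi_s\le C\sqrt\vartheta$. Otherwise, group the entries of $Z_e$ by the thresholds $2^j\vartheta\pi_s$. At both $\theta$ and $\theta_0$, (13) gives
$$
\tau^2\|\sigma'(Z_e)\|^2\le C\vartheta+C\sum_{j\ge0}2^j\vartheta\,(2^j\vartheta\pi_s)^{-4}\le C\vartheta .\qquad∎
$$

**Step 3. Stability of the features.** For $t\ge0$, let $H_{tl}=\partial\bar X^{(l)}/\partial\bar X^{(t)}$ be the linear map that propagates a perturbation from node $t$ to node $l$ in the truncated network.

**Lemma 6.** *Every $\theta\in\mathcal B(R)$ is close on every edge and satisfies*
$$
\|H_{tl}\|\le CT\pi_l/\pi_t,\qquad \|\Delta X^{(l)}\|\le C\xi\pi_l .
$$

*Proof.* First suppose that $\theta$ is close on all head edges. Group the paths from $t$ to $l$ by the convolutions they use:
$$
H_{tl}=P_{tl}I+\sum_{j\ge1}\ \sum_{\substack{f_1\prec\dots\prec f_j\\ \text{head cell edges}}}
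P_{t,s_{f_1}}b_{f_1}P_{t_{f_1},s_{f_2}}\cdots b_{f_j}P_{t_{f_j},l}\;D_{f_j}M_{f_j}\cdots D_{f_1}M_{f_1}.
$$
By (3), the scalar coefficient of a chain is at most $(\pi_l/\pi_t)\prod_i\omega_{f_i}$. Factor each $D_f$ as $A_f\operatorname{sgn}(D_f)A_f$. By Lemma 5, the operator product has norm at most $C\prod_{i<j}(C\epsilon_{s_{f_i}})$.

The sources along a chain are strictly increasing. Summing separately over the last edge, and using (8) and (12),
$$
\|H_{tl}\|\le\frac{\pi_l}{\pi_t}\Big(1+C\sum_{f\text{ head}}\omega_f\prod_{s<T}(1+C\epsilon_s)\Big)\le CT\frac{\pi_l}{\pi_t}.
$$
The derivative of $\bar X^{(l)}$ in a direction $\dot\theta$ is $\sum_{e\text{ head}}\tau b_eH_{t_el}D_e(\dot W_e\Phi(X^{(s_e)}))$. Since $\sum_{e\text{ head}}\omega_e^2\le CT$, its norm is at most
$$
CT\tau\pi_l\sum_{e\text{ head}}\omega_e\|\dot W_e\|\le CT^{3/2}\tau\pi_l\|\dot\theta\|.
$$

Now follow a segment in $\mathcal B(R)$ from $\theta_0$ for as long as closeness holds on all head edges. Integrating the last bound and using (9) and (10) gives $\|\Delta X^{(l)}\|\le C\xi\pi_l$. Hence, for every edge,
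$$
\tau\|\Delta Z_e\|\le C\tau R\,\pi_{s_e}+C\|\Delta X^{(s_e)}\|\le C\xi\pi_{s_e}\le\tfrac12\vartheta^{3/2}\pi_{s_e},
$$
because $\iota$ is large. By continuity, closeness holds on the whole segment. ∎

By (11) and Lemma 6, inequality (7) applies throughout $\mathcal B(R)$ with $\xi_l=C\xi\pi_l$. Lemmas 1 and 3 now prove part (1).

**Step 4. Stability of the Jacobian.** From here on assume the width condition of part (2). For any prescribed small constant $c_*$, it can be arranged to give
$$
h\iota^4\sqrt\vartheta\le c_*/\sqrt\kappa.\tag{14}
$$
In particular, $\sum_{s<h}\epsilon_s\le C$ by (12).

**Lemma 7.** *Outside a further event of probability $\delta/4$, throughout $\mathcal B(R)$,*
$$
\|\nabla u_i\|\le C\sqrt\Pi,\qquad \|\Delta\nabla u_i\|\le Ch\iota^4\sqrt{\vartheta\Pi}.
$$

*Proof.* Expand (4) over chains $e=f_0\prec f_1\prec\dots\prec f_j$, $j\ge0$. The contribution of one chain to $\nabla_{W_e}u$ is
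$$
b_e\Big(\prod_{i=1}^jP_{t_{f_{i-1}},s_{f_i}}b_{f_i}\Big)\frac{\sqrt\Pi}{\pi_{t_{f_j}}}\,
\Big(D_{f_0}M_{f_1}^*D_{f_1}\cdots M_{f_j}^*D_{f_j}\,\tau V_{t_{f_j}}\Big)\Phi(X^{(s_e)})^\top .
$$
By (3) and Lemmas 5 and 6, its norm is at most $C\sqrt\Pi\prod_{i=0}^j(C\omega_{f_i}\epsilon_{s_{f_i}})$. The sum over all $e$ and all chains is at most $C\sqrt\Pi\prod_s(1+C\epsilon_s)\le C\sqrt\Pi$. Together with $\|X^{(l)}\|\le C\pi_l$, this proves the first bound.

The chains consisting of head edges give exactly $\nabla_W\bar u$. Every other chain ends in a tail edge. Therefore, throughout $\mathcal B(R)$,
$$
\|\nabla_Wu-\nabla_W\bar u\|\le C\sqrt\Pi\sum_{T\le s<h}\epsilon_s\le Ch\sqrt{\vartheta\iota\Pi}.\tag{15}
$$

It remains to bound the change in $\nabla_W\bar u$. We have $\bar G_t=\sum_lH_{tl}^*U_l$. Given the initial $W$, each entry of $\bar G_t(\theta_0)$ is a centered Gaussian of variance at most $\sum_l\|H_{tl}(\theta_0)\|^2$. With probability at least $1-\delta/4$, all these entries are at most $C\sqrt\iota$ standard deviations in modulus. Lemma 6 then gives
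$$
\|\bar G_t(\theta_0)\|_\infty\le g/\pi_t,\qquad g=CT\sqrt{\iota\Pi}.
$$
Combining this with Lemma 5,
$$
\tau\|\bar G_{t_e}(\theta_0)\|\le Cg/\pi_{t_e},\qquad \tau\|(\Delta D_e)\bar G_{t_e}(\theta_0)\|\le C\sqrt\vartheta\,g/\pi_{t_e}.\tag{16}
$$

Subtract the recursions (4) for the truncated network at $\theta$ and $\theta_0$, and solve:
$$
\Delta\bar G_t=\sum_{s\ge t}H_{ts}(\theta)^*(\Delta U_s+E_s),\qquad
E_s=\sum_{e\text{ head}:\,s_e=s}b_e\,\Delta(M_e^*D_e)\,\bar G_{t_e}(\theta_0).
$$
Here $E_s=0$ for $s\ge T$. For $s<T$, use $\Delta(M_e^*D_e)=M_e(\theta)^*\Delta D_e+(\Delta M_e)^*D_e(\theta_0)$ and $\|\Delta M_e\|\le C\vartheta$. Then (8) and (16) give $\tau\|E_s\|\le C\sqrt\vartheta\,g/\pi_s$. By Lemma 6 and Cauchy–Schwarz,
$$
\tau\|\Delta\bar G_t\|\le\frac{CT}{\pi_t}\big(\tau R\sqrt\Pi+T\sqrt\vartheta\,g\big)\le\frac{CT^2\sqrt\vartheta\,g}{\pi_t}.
$$
Insert this bound, (16) and $\|\Delta X^{(s_e)}\|\le C\xi\pi_{s_e}$ into the gradient formula in (4). For each head edge we get $\|\Delta\nabla_{W_e}\bar u\|\le C\omega_eT^2\sqrt\vartheta\,g$. Thus
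$$
\|\Delta\nabla_W\bar u\|\le CT^{5/2}\sqrt\vartheta\,g\le C\iota^4\sqrt{\vartheta\Pi}.
$$
Finally, $\|\Delta\nabla_Uu\|\le C\xi\sqrt\Pi$ by Lemma 6. Adding (15) at $\theta$ and at $\theta_0$ proves the second bound. ∎

**Step 5. Descent at step size $1/\Pi$.** By Lemma 7 and (14), there is a constant $C_1$ such that, for $\theta,\theta'\in\mathcal B(R)$,
$$
\|J(\theta)\|\le C_1\sqrt{n\Pi},\qquad \|J(\theta)-J(\theta')\|\le\gamma/4 .
$$
Let $\eta\le1/(2C_1^2\Pi)$. Take $\theta\in\mathcal B(R/2)$ with $F(\theta)\le F_0$, and put $\theta^+=\theta-\eta\nabla F$. Since $\gamma\le\|J\|\le C_1\sqrt{n\Pi}$, the step has length at most $\|r_0\|/(2\gamma)\le R/2$. So the segment from $\theta$ to $\theta^+$ lies in $\mathcal B(R)$.

Let $\hat J$ be the average of $J$ on this segment. Then
$$
F(\theta^+)-F(\theta)=-\eta\Big\langle\frac{\hat J^\top r}n,\nabla F\Big\rangle+\frac{\eta^2}{2n}\|\hat J\nabla F\|^2 .
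$$
By (7), $\|\hat J^\top r/n-\nabla F\|\le\gamma\|r\|/(4n)\le\|\nabla F\|/4$. The last term in the display lies between $0$ and $\eta\|\nabla F\|^2/4$. Hence
$$
-\tfrac54\eta\|\nabla F\|^2\le F(\theta^+)-F(\theta)\le-\tfrac12\eta\|\nabla F\|^2 .
$$
The right inequality is (5). Lemma 1 therefore keeps all iterates in $\mathcal B(R/2)$ and gives the upper bound in (2). The left inequality and $\|\nabla F\|^2\le2C_1^2\Pi F$ give the lower bound. The total failure probability is at most $\delta$. ∎

## D Proof of the Result in Sec. 4

We prove Theorem 3. Since $\nu\le1$, Lemmas 2 and 3 remain valid, and the initial readout satisfies $\|U(0)\|\le C\nu\sqrt{mh}$.

Take $R=c\sqrt{m/\kappa}\le\sqrt m$ with $c$ small. On $\mathcal B(R)$ we have $\|\Delta X_i^{(0)}\|\le C\tau R\le1/(4\sqrt\kappa)$. Lemma 2(c) then gives
$$
\|J^\top v\|\ge\Big\|Q\sum_iv_iX_i^{(0)}\Big\|\ge\gamma\|v\|,\qquad \gamma=\tfrac12\sqrt{\lambda_0}.
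$$
By Lemmas 1 and 3, it suffices to show that the iterates stay in $\mathcal B(R/2)$. Consider the steps up to and including a first exit. Descent holds at each of them.

First consider the steps with $F_k\ge2$, which form an initial segment. There $\|r_k\|\ge2\|y\|$. Since $u$ is linear in $U$,
$$
\langle\nabla_UF(\theta_k),U(k)\rangle=\langle r_k,r_k+y\rangle/n\ge F_k .
$$
Also $\eta\|\nabla F(\theta_k)\|^2\le2F_k$ by (5). Hence
$$
\|U(k+1)\|^2\le\|U(k)\|^2-2\eta F_k+\eta^2\|\nabla F(\theta_k)\|^2\le\|U(k)\|^2 .
$$
It follows that $\|U(0)\|\,\|\nabla F(\theta_k)\|\ge F_k$. Using (5) again,
$$
\|\theta_{k+1}-\theta_k\|\le\frac{2(F_k-F_{k+1})}{\|\nabla F(\theta_k)\|}\le2\|U(0)\|\Big(1-\frac{F_{k+1}}{F_k}\Big).
$$
Bound the bracket by $\log(F_k/F_{k+1})$ if $F_{k+1}\ge2$, and by $1$ otherwise. Since $F_0\le C^hL$, these steps have total length at most
$$
C\nu\sqrt{mh}\,(h+\log L)\le C\nu\sqrt{mh^3\iota}\le R/4 .
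$$

By (6), the steps with $F_k<2$ have total length at most $4\sqrt n/\gamma\le8\sqrt\kappa\le R/4$. So no exit occurs. ∎

## E Proofs of Auxiliary Lemmas

### E.1 Proof of Lemma 1

By induction, $F_k\le F_0$ and descent holds at $\theta_k$. We may assume $r_k\ne0$. The bound $\|\nabla F(\theta_k)\|\ge\gamma\|r_k\|/n$ and (5) give the first inequality in (6). They also give
$$
\eta\|\nabla F(\theta_k)\|\le\frac{2(F_k-F_{k+1})}{\|\nabla F(\theta_k)\|}\le\frac{\|r_k\|^2-\|r_{k+1}\|^2}{\gamma\|r_k\|}\le\frac{2(\|r_k\|-\|r_{k+1}\|)}\gamma .
$$
The sum telescopes to at most $2\|r_0\|/\gamma$, which proves the last claim by induction. ∎

### E.2 Proof of Lemma 2

Part (a) follows from the Gaussian matrix bound and, for $\|X_i^{(0)}\|^2$, from Bernstein's inequality.

For (b), condition on $W$. The vector $(u_i)$ is centered Gaussian with expected squared norm $\sum_{i,l}\|X_i^{(l)}\|^2$. Apply Gaussian concentration to its norm.

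For (c), fix $q$. Let $\psi_{ij}$ be $\sigma(w_j^\top\Phi(X_i)_{:q})$ minus its expectation, where $w_j^\top$ is row $j$ of $W_0$. These variables have sub-Gaussian norm at most $C$ and are independent over $j$. Moreover,
$$
\langle\tilde X_{i,:q},\tilde X_{i',:q}\rangle=\frac1m\sum_j\psi_{ij}\psi_{i'j}-\Big(\frac1m\sum_j\psi_{ij}\Big)\Big(\frac1m\sum_j\psi_{i'j}\Big).
$$
Bernstein's inequality and a union bound give the entrywise estimate. The Gram matrix of the $\tilde X_i$ is thus within $Cn\sqrt{\iota/m}\le7\lambda_0/16$ of $\sum_qK^q$ in operator norm. This gives the second claim.

For (d), condition on the weights of all edges ending at nodes $0,\dots,s_e$. This fixes $Q$ and $X^{(s_e)}$. The range of $Q$ has an orthonormal basis of at most $np$ matrices $B$, each with zero column sums. The rows of $Y_e$ are identically distributed, so $\mathbb E\langle B,Y_e\rangle=0$. This inner product is $C\tau\|X^{(s_e)}\|$-Lipschitz in $W_e$. Gaussian concentration and a union bound over $B$, edges and samples finish the proof. ∎

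### E.3 Proof of Lemma 3

On $\mathcal B(\sqrt m)$, Lemma 2(a) shows that $\|M_e\|$ for cell edges, $\tau\|U_l\|$ and $\|X^{(0)}\|$ are at most $C$. So is $\|D_e\|$.

A nonnegative sequence with $z_l\le z+C\sum_{s<l}z_s$ satisfies $z_l\le(1+C)^hz$, and the same holds with the order reversed. Apply this successively to four sequences:

1. $\|X^{(l)}\|$, with $z=Ch$.
2. $\|X^{(l)}(\theta)-X^{(l)}(\theta')\|$, with $z=C^h\tau\|\theta-\theta'\|$. It follows that $Z_e$ and $D_e$ are $C^h$-Lipschitz.
3. $\tau\|G_l\|$, with $z=C$.
4. $\tau\|G_l(\theta)-G_l(\theta')\|$, with $z=C^h\|\theta-\theta'\|$.

By (4), each $\nabla u_i$ is bounded by $C^h$ and is $C^h$-Lipschitz. Lemma 2(b) gives $F_0\le C^hL$.

Let $\theta\in\mathcal B(\sqrt m/2)$ with $F(\theta)\le F_0$. The step has length at most $\eta C^h\sqrt{F_0}\le1/2$, so it stays in $\mathcal B(\sqrt m)$. Expanding each $u_i$ to first order gives
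$$
F(\theta-\eta\nabla F)\le F(\theta)-\eta\|\nabla F\|^2+C^h(1+\sqrt{F_0})\,\eta^2\|\nabla F\|^2 .
$$
The condition on $\eta$ yields (5). ∎

### E.4 Positivity of $\lambda_0$

Suppose the patches $z_i=\Phi(X_i)_{:q}$ are nonzero and pairwise non-parallel, and that $v^\top K^qv=0$. By continuity, $w\mapsto\sum_jv_j\sigma(w^\top z_j)$ is constant.

Fix $i$. Choose vectors $w_1,\dots,w_n$ with $w_j^\top z_i=1$ for all $j$, and $w_j^\top z_j=0$ for $j\ne i$. Take successive finite differences with increments $tw_1,\dots,tw_n$. They remove the constant and every term with $j\ne i$. So $v_i$ times the $n$-th difference of $\sigma$ with step $t$ vanishes identically, for every $t$.

By Fréchet's theorem, a continuous function whose $n$-th differences all vanish is a polynomial. Assumption 1 therefore forces $v_i=0$. Thus $K^q$ is positive definite and $\lambda_0>0$. ∎
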